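# Minimax Robust Tests with Pareto-Optimal Nominal Error Exponents: A Sharp Threshold at α = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotically minimax robust likelihood ratio test has the best worst-case error exponent over two divergence neighborhoods. This paper determines how far its exponents under the nominal distributions can be improved while this guarantee is kept. Observations are i.i.d. and the nominal densities are positive.

For the KL-divergence, the α-divergence with α ≤ 1, and the symmetrized α-divergence with 0 ≤ α ≤ 1, every test with positive worst-case exponents can be moved onto the optimal trade-off curve of the non-robust problem, without lowering any worst-case or nominal exponent. In symmetric problems with a positive minimax exponent, one test then attains both that exponent and the nominal Chernoff information. For every other α, the general statement fails on three points.

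For KL neighborhoods, the robust likelihood ratio test is strictly dominated whenever the nominal likelihood ratio takes more than three values. Its nominal exponent can be improved by a factor of at most two in symmetric problems, and Gaussian nominals show that two is sharp. Without symmetry the factor is unbounded.

**Index Terms.** Hypothesis testing, robustness, error exponents, admissibility, minimax optimization.

## I. Introduction

A minimax robust test is designed for the worst distributions in two uncertainty classes, although the data may well follow the nominal distributions. The usual design compresses the nominal likelihood ratio, which discards information when the nominal model is correct. This loss is commonly accepted as the price of protection. It is shown here that, for error exponents and a large family of neighborhoods, robustness restricts only the position of the test on the nominal trade-off curve.

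### A. Related Work

Minimax robust testing goes back to Huber [2] and Huber and Strassen [3]. KL neighborhoods were studied by Dabak and Johnson [4], Levy [5], and Gül and Zoubir [6]. The starting point of this paper is Gül's derivation [1] of asymptotically minimax likelihood ratio tests for the KL-, α- and symmetrized α-divergences. The follow-up works [7], [8] compare asymptotic with finite-sample minimaxity. The optimality criterion in all of these works is the worst case.

Optimizing nominal performance under a worst-case constraint is an idea of Hodges and Lehmann [9]. The closest results on exponents evaluate particular tests. Víšek [10] bounded the exponents of a robust test on uncontaminated data. Boroumand and Guillén i Fàbregas [11] computed exponents of mismatched tests and their sensitivity over divergence balls. Saha and Ramdas [12] recently improved on least favorable designs for one-sided sequential tests of a total variation ball. None of these works decides whether a minimax test can also be nominally optimal.

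Several known tools are used. The nominal trade-off curve is due to Hoeffding and Blahut [13], [14]. Achievable exponents are described through disjoint divergence balls, as in Tuncel [15]. Pairwise tests for convex classes are built and aggregated as in Goldenshluger, Juditsky and Nemirovski [16], in the tradition of Le Cam and Birgé. The dual of a divergence ball is standard [17].

### B. Motivation

1. The worst-case exponent in [1] is optimal, so any improvement in exponents must occur away from the least favorable distributions (LFDs). The nominal pair is the natural place to look.
2. Uniqueness of the LFDs does not imply uniqueness of the asymptotically minimax test. It is therefore of interest how much the remaining freedom is worth.

### C. Summary of the paper and its contributions

1. A crossing inequality is proved for divergences whose generator has nonincreasing $x\varphi''(x)$ (Theorem III.3). This is the main new tool.
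2. For these divergences, every test with positive worst-case exponents is dominated by a nominally Pareto-optimal test. No symmetry, moment condition or relation between the radii is needed (Theorem IV.1).
3. Within the α- and symmetrized α-families, the condition on the generator is also necessary (Theorem IV.3).
4. For KL neighborhoods, the possible improvement over the test of [1] is a sharp factor of two in symmetric problems and is unbounded in general (Theorem V.1).

The two Neyman–Pearson end points, where one worst-case exponent is zero, are not treated. Every operating point between them is covered.

### D. Outline of the paper

Section II describes the achievable exponents. Section III derives the crossing inequality. Section IV gives the improved tests and the counterexamples. Section V makes the comparison with the robust likelihood ratio test, and Section VI concludes.

### E. Notations

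Distributions are written in upper case, and their densities with respect to a σ-finite measure $\mu$ on $\Omega$ in lower case. The nominal distributions $F_0\ne F_1$ have positive densities, and $l=f_1/f_0$. The KL-divergence is $D(P,G)=\int p\log(p/g)\,d\mu$, and the $u$-affinity is $D_u(G_0,G_1)=\int g_0^{1-u}g_1^u\,d\mu$. A bar denotes a complement, as in $\bar u=1-u$.

## II. Nominal and Worst-Case Error Exponents

Under $\mathcal H_j$, the observations $Y_1,\dots,Y_n$ are i.i.d. with a distribution in

$$
\mathscr G_j=\Big\{G:\int f_j\,\varphi_j(g/f_j)\,d\mu\le\epsilon_j\Big\},\qquad \epsilon_j>0 .
$$

Each generator is twice continuously differentiable on $(0,\infty)$, with $\varphi_j''>0$, $\varphi_j(1)=\varphi_j'(1)=0$ and $\varphi_j(0)=\varphi_j(0+)$. The central condition is

$$
x\mapsto x\varphi_j''(x)\ \text{ is nonincreasing},\qquad j\in\{0,1\}.\tag{M}
$$

For the α-divergence, $x\varphi''(x)=x^{\alpha-1}$, so (M) holds exactly when $\alpha\le1$. The KL-divergence is the case $\alpha=1$. For the symmetrized α-divergence, $x\varphi''(x)=x^{\alpha-1}+x^{-\alpha}$, so (M) holds exactly when $0\le\alpha\le1$.

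**Definition II.1.** A test $\delta$ is a sequence of possibly randomized decision rules. Let $P_{j,n}(G)$ be its probability of rejecting $\mathcal H_j$ on $n$ observations from $G$. Its *nominal* and *worst-case* exponents are

$$
e_j(\delta)=\liminf_n-\tfrac1n\log P_{j,n}(F_j),\qquad
r_j(\delta)=\liminf_n-\tfrac1n\log\sup_{G\in\mathscr G_j}P_{j,n}(G).
$$

The test is *asymptotically minimax* if it maximizes $\min_j r_j(\delta)$.

The following standard fact is used repeatedly:

$$
\liminf_n-\tfrac1n\log P_{j,n}(G)>D(P,G)\quad\Longrightarrow\quad P_{j,n}(P)\to0.\tag{1}
$$

Indeed, for $s$ strictly between the two sides,
$P_{j,n}(P)\le P^n[\sum_k\log(p/g)(Y_k)>ns]+e^{ns}P_{j,n}(G)$, and both terms vanish.

### A. The Nominal Trade-off Curve

For $\theta\in(0,1)$, let

$$
C_\theta=-\log D_\theta(F_0,F_1),\qquad f_\theta=e^{C_\theta}f_0^{\bar\theta}f_1^\theta,\qquad E_j(\theta)=D(F_\theta,F_j).
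$$

The functions $E_0,E_1$ are finite and continuous. The first increases strictly from $E_0(0+)=0$, and the second decreases strictly to $E_1(1-)=0$. For every $P$,

$$
\bar\theta D(P,F_0)+\theta D(P,F_1)=C_\theta+D(P,F_\theta).\tag{2}
$$

By (1), no test has $e_j>E_j(\theta)$ for both $j$. The pairs $(E_0(\theta),E_1(\theta))$ are thus Pareto optimal even when no robustness is required. The largest possible value of $\min_j e_j$ is the Chernoff information

$$
C=\max_\theta C_\theta=\inf_P\max_jD(P,F_j).
$$

### B. Achievable Exponents

**Lemma II.1.** *Let $\mathscr P_j\ni F_j$ be convex classes and let $s_0,s_1\in(0,\infty)$. Suppose that no $P$ and $G_j\in\mathscr P_j$ satisfy $D(P,G_j)<s_j$ for both $j$. For every $\eta>0$, there are $u\in(0,1)$ and a finitely valued statistic $V$ with*

$$
\sup_{G\in\mathscr P_0}\mathbb E_Ge^{uV}\le e^{-s_0+\eta},\qquad
\sup_{G\in\mathscr P_1}\mathbb E_Ge^{-\bar uV}\le e^{-s_1+\eta}.
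$$

A proof along the lines of [16] is given in Appendix A. Define

$$
\mathscr N_j(e)=\{P:D(P,F_j)<e\},\qquad
\mathscr K_j(r)=\{P:D(P,G)<r\text{ for some }G\in\mathscr G_j\}.
$$

**Proposition II.2.** *Let $e_0,e_1,r_0,r_1\in(0,\infty)$. A test with at least these exponents exists if and only if*

$$
\big(\mathscr N_0(e_0)\cup\mathscr K_0(r_0)\big)\cap\big(\mathscr N_1(e_1)\cup\mathscr K_1(r_1)\big)=\emptyset .
$$

*In that case there is, for every $n$, a deterministic rule with nominal errors at most $3e^{-ne_j}$ and worst-case errors at most $3e^{-nr_j}$.*

*Proof.* Necessity follows from (1).

For sufficiency, let $i\in\{1,2\}$ index the requirements $(\{F_0\},e_0)$ and $(\mathscr G_0,r_0)$. Let $i'$ index the corresponding requirements under $\mathcal H_1$. Apply Lemma II.1 to each of the four pairs with $\eta=n^{-1}\log(3/2)$, and call the statistics $V_{ii'}$. Decide for $\mathcal H_1$ when

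$$
\max_{i'}\min_i\sum_{k=1}^nV_{ii'}(Y_k)\ge0.\tag{3}
$$

For either $i$, a false alarm forces one of the two sums with that $i$ to be nonnegative. For either $i'$, a miss forces one of the two sums with that $i'$ to be negative. Markov's inequality and the union bound give the claim. ∎

In particular, the minimax exponent is

$$
R=\inf_{P,\ G_0\in\mathscr G_0,\ G_1\in\mathscr G_1}\ \max_jD(P,G_j).\tag{4}
$$

### C. Problem Statement

Given worst-case exponents $r_0,r_1$, the nominal exponents are bounded, by (1), by

$$
M_0=\inf_{P\in\mathscr K_1(r_1)}D(P,F_0),\qquad M_1=\inf_{P\in\mathscr K_0(r_0)}D(P,F_1).
$$

The question is whether the point $(M_0,M_1)$ can lie below the nominal trade-off curve.

## III. Derivation of the Crossing Inequality

A function $\Phi:\mathbb R\to(-\infty,\infty]$ is said to *bound $P$ at $F_j$* if there is an integrable $k$ with $\int k\,d\mu\le0$ such that, almost everywhere,

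$$
(-1)^j\,p\,t\le f_j\Phi(t)+k\qquad\text{for all }t\in\mathbb R .
$$

Let

$$
J(\Phi_0,\Phi_1)=\int\inf_t\big[f_0\Phi_0(t)+f_1\Phi_1(t)\big]\,d\mu .
$$

Adding the two defining inequalities shows that

$$
J(\Phi_0,\Phi_1)\ge0\quad\text{if one distribution is bounded by }\Phi_0\text{ at }F_0\text{ and by }\Phi_1\text{ at }F_1.\tag{5}
$$

Put $h(p,g)=p\log(p/g)-p+g$ and $\varphi^*(s)=\sup_{x\ge0}(sx-\varphi(x))$. The bounds will come from the Fenchel–Young inequalities

$$
ps\le h(p,g)+g(e^s-1),\qquad
gx\le\lambda f\varphi(g/f)+\nu g+\lambda f\varphi^*\Big(\frac{x-\nu}{\lambda}\Big),\tag{6}
$$

which hold for all real $s,x,\nu$ and all $\lambda>0$.

### A. Dual Description of the Neighborhoods

**Lemma III.1.** *Assume (M). Let $r_0,r_1\in(0,\infty)$ satisfy $\mathscr K_0(r_0)\cap\mathscr K_1(r_1)=\emptyset$, and let $P_j\in\mathscr K_j(r_j)$. There are functions*

$$
\Phi_0(t)=c_0+\int_{-\infty}^te^{a_0(s)}ds,\qquad \Phi_1(t)=c_1+\int_t^\infty e^{a_1(s)}ds\tag{7}
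$$

*such that $\Phi_j$ bounds $P_j$ at $F_j$ and $J(\Phi_0,\Phi_1)\le0$. Moreover:*

- *$a_0(t)$ and $a_1(-t)$ are convex and continuous as maps into $(-\infty,\infty]$, have positive derivative where finite, and grow superlinearly as $t\to\infty$;*
- *$a_0$ and $a_1$ are both finite on some nonempty open interval.*

*Proof.* Choose $G_j\in\mathscr G_j$ and $r_j'$ with $D(P_j,G_j)<r_j'<r_j$. Lemma II.1 provides $u$ and $V$ with

$$
\sup_{\mathscr G_0}\mathbb E_Ge^{uV+r_0'}<1,\qquad\sup_{\mathscr G_1}\mathbb E_Ge^{-\bar uV+r_1'}<1 .
$$

In particular, $V$ is not almost everywhere constant.

Write $x(t)=e^{ut+r_0'}$. Restrict the first supremum to distributions for which $g/f_0$ is constant on the level sets of $V$. This is a finite-dimensional convex program with Slater point $F_0$. Lagrange duality gives $\lambda\ge0$ and $\nu$ with

$$
\lambda\epsilon_0+\nu+\lambda\,\mathbb E_{F_0}\varphi_0^*\Big(\frac{x(V)-\nu}{\lambda}\Big)<1 .
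$$

One may take $\lambda>0$. Indeed, since $\varphi_0\ge0$, raising $\lambda$ by $\Delta$ raises the dual function by at most $\Delta\epsilon_0$. Set

$$
\Phi_0(t)=\frac1u\Big[\lambda\varphi_0^*\Big(\frac{x(t)-\nu}{\lambda}\Big)+\lambda\epsilon_0+\nu-1\Big].
$$

Then $\mathbb E_{F_0}\Phi_0(V)\le0$. Applying (6) with $s=ut+r_0'$ and $x=x(t)$ gives $p_0t\le f_0\Phi_0(t)+k$, where

$$
uk=h(p_0,g_0)-r_0'p_0+(\nu-1)(g_0-f_0)+\lambda f_0\big(\varphi_0(g_0/f_0)-\epsilon_0\big).
$$

This function has a nonpositive integral, so $\Phi_0$ bounds $P_0$ at $F_0$.

By (M), the function $s\mapsto\varphi_0'(e^s)$ is concave and strictly increasing. It therefore maps $\mathbb R$ onto $(-\infty,\varphi_0'(\infty))$. Its inverse is $\zeta=\log(\varphi_0^*)'$, which is convex, strictly increasing, and tends to $\infty$ at the right end of this interval. Put $\zeta=\infty$ from that end onward. Then (7) holds with $c_0=\Phi_0(-\infty)$ and

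$$
a_0(t)=ut+r_0'+\zeta\Big(\frac{x(t)-\nu}{\lambda}\Big).
$$

This function is convex. It is superlinear because $\zeta$ grows at least linearly. Since $\Phi_0(V)$ is finite almost everywhere, $a_0$ is finite on $(-\infty,\operatorname{ess\,sup}V)$, and $c_0$ is finite.

The same construction with $-\bar ut$ in place of $ut$ gives $\Phi_1$, with $a_1$ finite on $(\operatorname{ess\,inf}V,\infty)$. The two intervals overlap. Finally,
$J(\Phi_0,\Phi_1)\le\mathbb E_{F_0}\Phi_0(V)+\mathbb E_{F_1}\Phi_1(V)\le0$. ∎

### B. Comparison with Affine Functions

**Lemma III.2.** *Let $a_0,a_1$ be as in Lemma III.1, and let $\theta\in(0,1)$. There are affine functions $b_0,b_1$ with $b_0'>0>b_1'$ and $\bar\theta b_0+\theta b_1\equiv C_\theta$ such that, at each $t$, either $a_j(t)\ge b_j(t)$ for both $j$ or $a_j(t)\le b_j(t)$ for both $j$.*

*Proof.* The convex function $H=\bar\theta a_0+\theta a_1$ tends to $\infty$ in both directions, because one summand is superlinear and the other has an affine minorant.

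If $\min H<C_\theta$, then $H=C_\theta$ at two points $t_1<t_2$. Let $b_j$ be the line that agrees with $a_j$ at these points. By convexity, both $a_j$ lie below their lines on $[t_1,t_2]$ and above them elsewhere.

If $\min H\ge C_\theta$, take the tangents to $a_0$ and $a_1$ at a minimizer of $H$, and lower both by $\min H-C_\theta$. Then $a_j\ge b_j$ everywhere. ∎

### C. The Crossing Inequality

**Theorem III.3.** *Assume (M), and let $r_0,r_1\in(0,\infty)$ satisfy $\mathscr K_0(r_0)\cap\mathscr K_1(r_1)=\emptyset$. Then*

$$
\bar\theta M_0+\theta M_1\ge C_\theta\qquad\text{for every }\theta\in(0,1).\tag{8}
$$

Identity (2) gives such a bound when both divergences are measured from one distribution. In (8) they are measured from two different distributions, each taken from the opposite side.

*Proof.* Fix $P_j\in\mathscr K_j(r_j)$. Put $d_0=D(P_1,F_0)$ and $d_1=D(P_0,F_1)$, which may be assumed finite. Take $\Phi_j,a_j,b_j$ from the two lemmas, and define

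$$
\Psi_j(t)=\frac{e^{b_j(t)}-1-b_j(0)+d_j}{|b_j'|}.
$$

These functions have the form (7), with $b_j$ in place of $a_j$.

The first inequality in (6), with $s=b_j(t)$ and $g=f_j$, shows that $\Psi_j$ bounds $P_{1-j}$ at $F_j$. The remainder is

$$
k=\big[h(p_{1-j},f_j)-d_jf_j-b_j(0)(p_{1-j}-f_j)\big]/|b_j'|,
$$

whose integral is zero. By (5),

$$
J(\Phi_0,\Psi_1)\ge0,\qquad J(\Psi_0,\Phi_1)\ge0.\tag{9}
$$

Since $f_0e^{a_0}$ increases and $f_1e^{a_1}$ decreases, the infimum defining $J$ is attained where they cross. Hence

$$
J(\Phi_0,\Phi_1)=c_0+c_1+\iint\min\{f_0e^{a_0(t)},f_1e^{a_1(t)}\}\,dt\,d\mu.\tag{10}
$$

The same formula holds for the other three pairs. All four values are finite, as is seen by evaluating at a fixed $t$ where all four functions are finite.

If $x\ge x'$ and $y\ge y'$, or if both inequalities are reversed, then

$$
\min\{x,y\}+\min\{x',y'\}\ge\min\{x,y'\}+\min\{x',y\}.
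$$

By Lemma III.2, this applies at every point with $x=f_0e^{a_0}$, $y=f_1e^{a_1}$, $x'=f_0e^{b_0}$ and $y'=f_1e^{b_1}$. The additive constants in (10) are the same on both sides, so integration gives

$$
J(\Phi_0,\Phi_1)+J(\Psi_0,\Psi_1)\ge J(\Phi_0,\Psi_1)+J(\Psi_0,\Phi_1).
$$

Together with (9) and $J(\Phi_0,\Phi_1)\le0$, this yields $J(\Psi_0,\Psi_1)\ge0$.

It remains to evaluate this quantity. Let $\sigma=\bar\theta|b_0'|=\theta|b_1'|$. The arithmetic–geometric mean inequality, with equality at the crossing point, gives

$$
\min_t\big[\bar\theta f_0e^{b_0(t)}+\theta f_1e^{b_1(t)}\big]=e^{C_\theta}f_0^{\bar\theta}f_1^\theta=f_\theta .
$$

Consequently $\sigma J(\Psi_0,\Psi_1)=\bar\theta d_0+\theta d_1-C_\theta$. Taking infima over $P_0$ and $P_1$ proves (8). ∎

## IV. Derivation of Nominally Optimal Robust Tests

### A. KL-divergence and Other Neighborhoods Satisfying (M)

**Theorem IV.1.** *Assume (M), and let $\delta$ be any test with $r_0(\delta),r_1(\delta)>0$. There is a $\theta\in(0,1)$ with $E_j(\theta)\ge e_j(\delta)$ for both $j$, and a test of the form (3) such that, for all $n$ and both $j$,*

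$$
\sup_{G\in\mathscr G_j}P_{j,n}(G)\le3e^{-nr_j(\delta)},\qquad P_{j,n}(F_j)\le3e^{-nE_j(\theta)}.
$$

*Proof.* Write $e_j,r_j$ for the exponents of $\delta$. By (1), the sets $\mathscr K_j(r_j)$ are disjoint and $0<r_j\le e_j\le M_j$.

For $\theta$ near one, $F_\theta\in\mathscr K_1(r_1)$, so $M_0\le E_0(\theta)<\infty$. Likewise, $M_1\le E_1(\theta)<\infty$ for $\theta$ near zero. Thus

$$
I_j=\{\theta:e_j\le E_j(\theta)\le M_j\},\qquad j\in\{0,1\},
$$

are nonempty compact subintervals of $(0,1)$.

Suppose that they are disjoint, and take $\theta$ strictly between them. If $I_1$ lies to the left, then $E_j(\theta)<e_j$ for both $j$, contradicting (1). If $I_0$ lies to the left, then $E_j(\theta)>M_j$ for both $j$. Since $\bar\theta E_0(\theta)+\theta E_1(\theta)=C_\theta$, this contradicts (8).

Hence there is a $\theta\in I_0\cap I_1$. The set $\mathscr N_j(E_j(\theta))$ misses $\mathscr K_{1-j}(r_{1-j})$ because $E_j(\theta)\le M_j$. The two sets $\mathscr N_j(E_j(\theta))$ are disjoint by (2). Proposition II.2 completes the proof. ∎

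The problem is called *symmetric* if $\varphi_0=\varphi_1$, $\epsilon_0=\epsilon_1$, and a $\mu$-preserving involution of $\Omega$ exchanges $f_0$ and $f_1$. Antipodal signals in symmetric noise are the standard example.

**Corollary IV.2.** *In a symmetric problem satisfying (M) with $R>0$, one test has worst-case errors at most $3e^{-nR}$ and nominal errors at most $3e^{-nC}$ for every $n$.*

*Proof.* Take $r_0=r_1=R$. Symmetry gives $M_0=M_1$ and $C=C_{1/2}$. Then (8) gives $M_j\ge C$, and Proposition II.2 applies. ∎

**Remark IV.1.** The available points of the nominal curve are exactly those with $E_j(\theta)\le M_j$ for both $j$. Without symmetry, it is not claimed that $(C,C)$ is among them.

### B. The Remaining α- and Symmetric α-divergence Neighborhoods

**Theorem IV.3.** *Consider the α-divergence with $\alpha>1$, or the symmetrized α-divergence with $\alpha\notin[0,1]$. There are nominals on three points and unequal radii, with $R>0$, such that every asymptotically minimax test satisfies*

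$$
e_0+e_1<\min_\theta\big[E_0(\theta)+E_1(\theta)\big].
$$

*Proof.* Put $\gamma=\max\{\alpha,1-\alpha\}>1$ and $\beta=1-1/\gamma$. In both families, $\varphi(x)$ is of order $x^\gamma$ on $[2,\infty)$.

On $\Omega=\{0,1,2\}$, let

$$
f_0\propto(1,e^{-L},e^{-2L}),\quad f_1\propto(e^{-2L},e^{-L},1),\quad
\epsilon_0=Ke^{(\gamma-1)L},\quad\epsilon_1=Ke^{-L}.
$$

Here $K$ is a large constant depending on $\alpha$, and $L\to\infty$. On three points,

$$
\Big|D(P,G)-\sum_yp(y)\log\frac1{g(y)}\Big|\le\log3.\tag{11}
$$

Every $G\in\mathscr G_j$ satisfies $g(y)=O\big(f_j(y)+(\epsilon_jf_j(y)^{\gamma-1})^{1/\gamma}\big)$. Uniformly over the classes, therefore, $g_0(2)=O(e^{-\beta L})$ and $g_1(0)+g_1(1)=O(e^{-L})$. By (4) and (11),

$$
R\ge L\min_{0\le v\le1}\max\{\beta v,1-v\}-O(1)=\kappa L-O(1),\qquad\kappa=\frac{\beta}{1+\beta}.
$$

Now let $g_0=(\tfrac12-e^{-\beta L},\tfrac12,e^{-\beta L})$. Obtain $g_1$ from $f_1$ by moving mass $e^{-(1+\beta)L}$ from the point $2$ to the point $0$. Their $\varphi$-divergences from the nominals are $O(e^{(\gamma-1)L})$ and $O(e^{-L})$, respectively. Thus $G_j\in\mathscr G_j$ if $K$ is large.

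Fix $0<\kappa'<\kappa$. Put $v=\kappa'/\beta$ and $w=\kappa'/(1+\beta)$, and let

$$
p_0=(0,1-v,v),\qquad p_1=(w,0,1-w).
$$

By (11), $D(P_j,G_j)=\kappa'L+O(1)<R$ for large $L$. By (1), every asymptotically minimax test then satisfies

$$
e_0+e_1\le D(P_1,F_0)+D(P_0,F_1)=\big[2(1-w)+1-v\big]L+O(1).
$$

As $\kappa'\uparrow\kappa$, the bracket tends to $2-\beta(1-\beta)/(1+\beta)^2$, which is less than two. On the other hand, (2) gives $E_0(\theta)+E_1(\theta)\ge2C_{1/2}\ge2L-2\log3$ for all $\theta$. ∎

## V. Comparison with the Robust Likelihood Ratio Test

In this section both classes are KL neighborhoods and $R>0$. The LFDs of [1, Sec. IV-A] have the form

$$
\hat g_0=f_0\exp(Ae^{uT})/s_0,\qquad\hat g_1=f_1\exp(Be^{-\bar uT})/s_1,\qquad T=\log(\hat g_1/\hat g_0).\tag{12}
$$

Here $A,B>0$, the $s_j$ are normalizing constants, $D(\hat G_j,F_j)=\epsilon_j$, and $u\in(0,1)$ minimizes $D_u(\hat G_0,\hat G_1)$. In a symmetric problem, $u=1/2$, $A=B$ and $s_0=s_1$. The robust likelihood ratio test $\hat\delta$ decides for $\mathcal H_1$ when $\sum_kT(Y_k)\ge0$. It is asymptotically minimax, and $D_u(\hat G_0,\hat G_1)=e^{-R}$. From (12),

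$$
\log l=T+Ae^{uT}-Be^{-\bar uT}+\log(s_1/s_0).\tag{13}
$$

Let $\hat e=\min_je_j(\hat\delta)$ be the exponent of its nominal Bayes error.

**Theorem V.1.** *For KL neighborhoods with $R>0$, the following hold.*

*(a) Unless $l$ takes at most three values almost everywhere, there is an asymptotically minimax test whose nominal exponents are both at least those of $\hat\delta$, with one strictly larger.*

*(b) In every symmetric problem, $\hat e\ge C/2$, whereas the best asymptotically minimax test has nominal exponent $C$.*

*(c) For $F_0=\mathcal N(-d,1)$, $F_1=\mathcal N(d,1)$ and any fixed common radius, $\hat e/C\to1/2$ as $d\to\infty$.*

*(d) For every $N\ge4$, there is a three-point problem in which an asymptotically minimax test has nominal exponent $C$, while $\hat e\le6C/N$.*

*Proof.* (a) The statistic $T$ takes both signs. By Cramér's theorem, which needs no moment assumption on the real line [18, Thm. 2.2.3],

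$$
e^{-e_0(\hat\delta)}=\inf_{s\ge0}\mathbb E_{F_0}e^{sT},\qquad
e^{-e_1(\hat\delta)}=\inf_{s'\ge0}\mathbb E_{F_1}e^{-s'T}.
$$

Both functions are lower semicontinuous and tend to infinity, so the infima are attained. The minimizers $s,s'$ are positive because $e_j(\hat\delta)\ge R$.

Suppose that $e_j(\hat\delta)=E_j(\theta)$ for both $j$ and some $\theta$. With $\omega=s/(s+s')$, Hölder's inequality and (2) give

$$
e^{-C_\omega}=\int(f_0e^{sT})^{\bar\omega}(f_1e^{-s'T})^{\omega}d\mu\le e^{-\bar\omega E_0(\theta)-\omega E_1(\theta)}\le e^{-C_\omega}.
$$

Equality in Hölder's inequality makes $\log l$ an affine function of $T$. By (13), every value of $T$ is then a point where $Ae^{ut}-Be^{-\bar ut}$ meets a fixed line. The second derivative of this function has exactly one zero, so there are at most three such points. Thus, if $l$ takes more than three values, $\hat\delta$ is not on the nominal curve, and Theorem IV.1 improves it strictly.

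(b) The second assertion is Corollary IV.2. For the first, put $w=\frac12\log l$. By (13), $T=2\tau(w)$, where

$$
w=\tau(w)+A\sinh\tau(w).\tag{14}
$$

The function $\tau$ is odd, increasing, and concave on $[0,\infty)$. Put

$$
m=e^{C/2},\qquad\sigma=\log(2m),\qquad v(w)=\sigma\,\tau(w)/\tau(2\sigma).
$$

It is claimed that

$$
2\cosh(w-v)\le m+\frac{\cosh w}{m}\qquad\text{for all }w.\tag{15}
$$

It suffices to consider $w\ge0$.

- If $w\ge2\sigma$, then $\sigma\le v\le w/2$. The left side is at most $e^w/(2m)+1$, which gives (15).
- If $w\le2\sigma$ and $v\le w$, concavity gives $v\ge w/2$. The left side is at most $2\cosh(w/2)\le2\sqrt{\cosh w}$, which gives (15).
- If $w\le2\sigma$ and $v>w$, it suffices to show $v-w\le\log m$. For $w\ge\log2$, this follows from $v\le\sigma$.

It remains to treat $w<\log2$ in the last case. Equation (14) gives $\tau(w)\le w/(1+A)$. Since $\sinh t\le2t$ on $[0,2\log2]$, it also gives

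$$
\tau(2\sigma)\ge\tau(2\log2)\ge\frac{\log2}{1+A}.
$$

Hence $v\le\sigma w/\log2$, and so $v-w\le\sigma-\log2=\log m$. This proves (15).

Under $F_{1/2}$, the variable $w$ is symmetric and $\mathbb E\cosh w=e^C$. Therefore

$$
\mathbb E_{F_0}e^{v}=\mathbb E_{F_1}e^{-v}=e^{-C}\,\mathbb E_{F_{1/2}}\cosh(w-v)\le e^{-C/2}.
$$

Since $v$ is a positive multiple of $T$, Markov's inequality gives $\hat e\ge C/2$.

Parts (c) and (d) are proved in Appendices B and C. ∎

## VI. Conclusion

For neighborhoods satisfying (M), including KL and Hellinger neighborhoods, any achievable pair of positive worst-case exponents is compatible with Pareto-optimal nominal exponents. A rule combining four sums suffices. Among α-divergences, this holds for all nominals and radii exactly when α ≤ 1.

For symmetric KL problems, the robust likelihood ratio test can need asymptotically up to twice as many nominal observations as an equally robust test, and never more than twice. For asymmetric problems there is no such bound.

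## Appendix A: Proof of Lemma II.1

Consider the pairs $(x_0,x_1)\in\mathbb R^2$ with $x_j\ge D(P,G_j)$ for some $P$ and $G_j\in\mathscr P_j$. This set is nonempty and upward closed. It is convex by joint convexity of $D$, and it misses $\{x_0<s_0,\ x_1<s_1\}$.

A separating line gives $u\in[0,1]$ with $\bar ux_0+ux_1\ge\bar us_0+us_1$ on this set. Since $x_j\ge0$, an end point $u$ can be moved into $(0,1)$ at a loss of at most $\eta/3$. Choosing $p\propto g_0^{\bar u}g_1^u$ then yields, for all $G_j\in\mathscr P_j$,

$$
D_u(G_0,G_1)\le\rho:=\exp(-\bar us_0-us_1+\eta/3).
$$

For $|V|\le M$, put

$$
W(V,G_0,G_1)=\bar u\,\mathbb E_{G_0}e^{uV}+u\,\mathbb E_{G_1}e^{-\bar uV}.
$$

Clipping $\log(g_1/g_0)$ at $\pm M$ shows that $\inf_VW\le\rho+e^{-uM}+e^{-\bar uM}$. Fix $M$ so that this is at most $\rho e^{\eta/3}$.

The set $\{|V|\le M\}$ is convex and weakly compact in $L^2(F_0)$. On it, $W$ is convex and norm continuous, hence weakly lower semicontinuous. In $(g_0,g_1)$, it is affine and $L^1$-continuous. Sion's minimax theorem [19] gives a single $V$ with $W\le\rho e^{\eta/3}$ for all pairs. By the arithmetic–geometric mean inequality,

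$$
\Big(\sup_{\mathscr P_0}\mathbb E_Ge^{uV}\Big)^{\bar u}\Big(\sup_{\mathscr P_1}\mathbb E_Ge^{-\bar uV}\Big)^{u}\le e^{-\bar us_0-us_1+2\eta/3}.
$$

Adding a constant to $V$ leaves the left side unchanged. Choose the constant so that the first supremum equals $e^{-s_0+2\eta/3}$. The second is then at most $e^{-s_1+2\eta/3}$. Rounding $V$ to multiples of $\eta/3$ finishes the proof. ∎

## Appendix B: Proof of Theorem V.1(c)

Here $w=dy$ and $C=d^2/2$. The constant $A$ in (14) depends on $d$, and the ratio $\hat g_0/f_0=\exp(Ae^\tau)/s_0$ increases in $y$. Since $s_0\ge1$ and $\mathbb E_{\hat G_0}e^\tau\le1$,

$$
\epsilon=A\,\mathbb E_{\hat G_0}e^\tau-\log s_0\le A .
$$

Next, $A=o(d^2)$. Suppose instead that $A\ge\kappa d^2$ along a subsequence. By (14), $\tau$ is uniformly bounded for $y\in[-2d,0]$. On this interval, therefore,

$$
\frac{\partial}{\partial y}\log\frac{\hat g_0}{f_0}=\frac{d\,Ae^\tau}{1+A\cosh\tau}\ge\kappa'd
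$$

for some $\kappa'>0$.

By data processing, there is an $M>0$, depending only on $\epsilon$, with $\hat G_0[y\le M-d]\ge1/2$. Hence $\hat g_0/f_0\ge1/2$ at $y=M-d$. For large $d$, it follows that $\hat g_0/f_0\ge e^{\kappa'd}/2$ on $\{y\ge M+1-d\}$. This set has fixed positive $F_0$-probability, contradicting $\int\hat g_0\,d\mu=1$.

Fix $\eta\in(0,1)$. The two bounds on $A$ give $\tau(\eta d^2)\to\infty$ and $\tau(d^2)=O(\log d)$. By (14), $\sinh\tau(d^2)/\sinh\tau(\eta d^2)\to1/\eta$. Thus $\tau(d^2)/\tau(\eta d^2)\to1$.

For $\pi\in(1/2,1)$, let

$$
P=\pi F_0\big[\,\cdot\mid\eta d\le y\le\eta d+1\big]+\bar\pi F_0\big[\,\cdot\mid-d\le y\le1-d\big].
$$

For large $d$, $\mathbb E_P\tau\ge\pi\tau(\eta d^2)-\bar\pi\tau(d^2)>0$. Under $P$, the test $\hat\delta$ therefore decides for $\mathcal H_1$ with probability tending to one. By (1),

$$
\hat e\le D(P,F_0)\le\pi(1+\eta)^2d^2/2+O(d).
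$$

Let $d\to\infty$, then $\eta\downarrow0$ and $\pi\downarrow1/2$. Together with part (b), this proves the claim. ∎

## Appendix C: Proof of Theorem V.1(d)

Put $K=3(N+1)$. On $\{0,1,2\}$, take

$$
f_0\propto(1,e^{-2L},e^{-KL}),\quad f_1\propto(e^{-KL},e^{-L},1),\quad\epsilon_0=L^{1-N},\quad\epsilon_1=1 .
$$

Let $L\to\infty$ with $N$ fixed, and write $\Lambda=\log L$. Using $C\ge C_{1/2}$ and the point mass at $1$ gives

$$
3L/2-O(1)\le C\le2L+o(1).
$$

*A minimax test attains $C$.* If $G\in\mathscr G_j$ and $f_j(y)\le e^{-L}$, then $h(g(y),f_j(y))\le\epsilon_j$ implies $g(y)=O(\epsilon_j/L)$. By (11), uniformly over the classes,

$$
D(P,G_0)\ge N(1-p(0))\Lambda-O(1),\qquad D(P,G_1)\ge(1-p(2))\Lambda-O(1).\tag{16}
$$

Conversely, mix $F_0$ with a point mass at $2$ of weight $L^{-N}/(2K)$. Mix $F_1$ with a point mass at $0$ of weight $1/(2KL)$. Both mixtures are feasible by convexity of $D$. Taking $p=(N,0,1)/(N+1)$ in (4), and using (16) for the lower bound, yields

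$$
R=\frac{N}{N+1}\Lambda+O(1).
$$

By (16), every $P\in\mathscr K_1(R)$ has $p(2)\ge1/(N+1)-o(1)$. Every $P\in\mathscr K_0(R)$ has $p(0)\ge N/(N+1)-o(1)$. Hence $M_0,M_1\ge3L-o(L)>C$, and Proposition II.2 gives a minimax test with nominal exponent $C$.

*The likelihood ratio test does not.* By (13), $T(0)<T(1)<T(2)$. The mass bounds above give

$$
\hat g_0(0)\to1,\qquad\hat g_1(2)\to1,\qquad T(0)<0,\qquad T(2)\ge N\Lambda-O(1).
$$

Let $q=e^R\hat g_0e^{uT}$. Minimality of $u$ gives $\mathbb E_QT=0$, so $D(Q,\hat G_j)=R$ for both $j$. By (16), $q(0)\ge1/2$ for large $L$. Applying (11) to $D(Q,\hat G_1)$ then gives

$$
|T(0)|\le2R+O(1)\le3R\le3\Lambda .
$$

Since $q(0)\le1$, one also has $u|T(0)|\ge R-o(1)$. Thus $u\ge1/4$.

Put $\chi=\log(\hat g_0/f_0)=Ae^{uT}-\log s_0$. Then $\chi(0)=o(1)$ and $\chi(2)\le KL+o(1)$. The function $\log(\hat g_1/f_1)$ decreases in $T$ and is $o(1)$ at the point $2$. Therefore

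$$
T(1)\ge L-\chi(1)-o(1).
$$

If $\chi(1)\le L/2$, this gives $T(1)\ge N\Lambda$ for large $L$. Otherwise,

$$
e^{u(T(1)-T(2))}\ge\frac{\chi(1)-\chi(0)}{\chi(2)-\chi(0)}\ge\frac1{3K}.
$$

In both cases $T(1)\ge N\Lambda-O(1)$.

The distribution $p=(1-4/N,\,4/N,\,0)$ consequently has $\mathbb E_PT\ge\Lambda-O(1)>0$. By (1), for large $L$,

$$
\hat e\le D(P,F_0)\le8L/N+o(1)\le6C/N .\qquad∎
$$
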